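# Output perturbation on closed manifolds when the center of the data is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard private release of the Fréchet mean adds Riemannian Gaussian noise scaled to a global sensitivity of order $1/n$. This requires a public geodesic ball containing the data. We ask what can be achieved on a closed manifold when the ball has a known, sufficiently small radius but an unknown center. First, every manifold-valued statistic that equals the sample Fréchet mean on all such datasets has sensitivity bounded below independently of $n$. On $S^d$ the bound is $2\arcsin(1/\sqrt{d+1})$, and it is attained for small radii and large $n$. Second, uniformly consistent deterministic estimators with sensitivity at most $\Delta_n$ exist if and only if $\sqrt n\Delta_n\to\infty$. Third, at a fixed privacy budget, the best worst-case mean squared error of the release is of order $n^{-k/(k+2)}$, where $\pi_k$ is the first nonzero homotopy group. We prove this rate for permutation-invariant deterministic estimators on every closed manifold, and for all deterministic estimators when the manifold is not simply connected or has positive second Betti number. For randomized estimators the rate is $n^{-1}+n^{-2k/(k+2)}$, whereas adding the noise in an ambient Euclidean space achieves $n^{-1}$.

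## 1 Introduction

Directions, rotations and planar shapes take values in closed Riemannian manifolds, and their usual measure of location is the Fréchet mean. When the observations are confidential, the mean can be released under differential privacy (DP) by output perturbation. One computes a point of the manifold, bounds how far a single record can move it, and adds manifold-valued noise at that scale. Reimherr et al. (2021) developed this approach with Laplace noise and Jiang et al. (2023) with Riemannian Gaussian (RG) noise, while Chang et al. (2026) studied heat diffusion. Jiang, Chang and Hu (2026) turned it into an inference procedure, with root-$n$ consistency, central limit theorems (CLTs) and confidence regions.

That procedure rests on a sensitivity bound of order $1/n$, valid when all possible records lie in one fixed ball $B(m_0,r)$. An analyst may well know how dispersed the data are. Knowing $m_0$, however, amounts to knowing roughly the location that is to be estimated. Indeed, in their sociology example, Jiang, Chang and Hu truncate the data to a ball centered at the sample Fréchet mean. This suggests the question studied here. *Can the sample mean be modified, by self-centered truncation or in any other way, so that output perturbation works without a public center?*

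We study i.i.d. observations supported in some ball of radius $r$, and require privacy for all datasets. If the modified statistic must equal the sample mean on every dataset contained in such a ball, its sensitivity cannot tend to zero. On $S^2$, some single record must be able to move it by $\arccos(1/3)$, about $70.5^\circ$, whatever the sample size. We find the sharp constant on every sphere for small $r$ and large $n$.

A statistician would accept rare errors in exchange for a smaller sensitivity $\Delta$. For permutation-invariant deterministic estimators, we show that the least worst-case probability of a gross error is of order $\min\{1,(\sqrt n\Delta)^{-k}\}$ for small $\Delta$. Here $k$ is the degree of the first nonzero homotopy group. Estimators that use the order of the records are harder to analyze, because the order can act as a random seed. We treat them on every closed manifold with the Lovász local lemma, at some loss in the exponent. An $L^1$ Poincaré inequality for discrete one-forms then gives the sharp exponent on a class that includes $S^2$, tori, rotation groups and planar shape spaces.

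It follows that no deterministic estimator makes RG output perturbation uniformly root-$n$ consistent. Adding Euclidean noise before projecting to the manifold does achieve this. With a public ball, intrinsic noise has been found preferable to ambient noise (Reimherr et al., 2021). Without one, the comparison is reversed by a power of $n$ for deterministic estimators.

The closest privacy literature concerns Lipschitz extension from well-behaved datasets (Blocki et al., 2013; Kasiviswanathan et al., 2013). Raskhodnikova and Smith (2015) showed that vector-valued graph statistics can lose a constant factor under extension. Borgs et al. (2018) showed that purely private algorithms extend with a loss of at most two. For the manifold-valued mean, the loss is of order $n$.

Topological obstructions to continuous averaging go back to Eckmann (1954) and Chichilnisky and Heal (1983). Ellis (2013) bounds the size of the resulting singular sets, including for directional location. Our estimators need not be continuous, since sensitivity constrains only the replacement of a record. Difficulties caused by nonunique means are studied by Hundrieser et al. (2024) and Huckemann and Lytchak (2026). They do not arise in our model, where the nonprivate risk is uniformly $O(1/n)$.

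Section 2 fixes the setting and Section 3 states the results. Section 4 constructs the estimators, and Section 5 treats particular manifolds and the sociology example. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Basic Settings

Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$, with distance $\rho$ and injectivity radius $\operatorname{inj}$. Put
$$k=\min\{j\ge1:\pi_j(\mathcal M)\neq0\}.$$
The Hurewicz theorem gives $k\le d$.

Fix an isometric embedding $\mathcal M\subset\mathbb R^N$, so that $|x-y|\le\rho(x,y)\le C|x-y|$. Let $\Pi:\mathbb R^N\to\mathcal M$ be a Borel nearest-point map. Fix $\tau>0$ such that $8\tau<\operatorname{inj}$ and $\Pi$ is smooth on a neighborhood of $\{z:\operatorname{dist}(z,\mathcal M)\le2\tau\}$.

Positive constants $c,C$, and those implicit in $\asymp$, may depend on $\mathcal M$, $r$ and these fixed choices. They never depend on $n$ or on the sensitivity. We write $\|P-Q\|=|P-Q|(\mathcal M)$.

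### 2.2 Fréchet Mean with Unknown Center

Let $\kappa>0$ bound the sectional curvatures from above, and put $r_*=\min\{\operatorname{inj}/2,\ \pi/(4\sqrt\kappa)\}$. On unit spheres we take $\kappa=1$. Let $\mathcal P_s$ be the set of probability measures supported in some closed ball of radius $s$.

For $s<r_*$ these balls are geodesically convex. Each $P\in\mathcal P_s$ has a unique Fréchet mean $\eta(P)=\arg\min_p\int\rho^2(p,x)P(dx)$, which lies in every closed ball of radius less than $r_*$ supporting $P$ (Afsari, 2011).

**Assumption 1.** The records $D=(X_1,\dots,X_n)$ are i.i.d. from some $P\in\mathcal P_r$, where $0<r<r_*$ is known.

This assumption is in force throughout. Write $P_D$ for the empirical measure. We call $D$ *$r$-concentrated* if $P_D\in\mathcal P_r$, and then put $\hat\eta_n=\eta(P_D)$.

Fix $r'\in(r,r_*)$. By Lemma 1 in the appendix, $\eta$ extends from $\mathcal P_{r'}$ to an $\mathbb R^N$-valued map $\bar\eta$ on all probability measures that is Lipschitz for $\|\cdot\|$.

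### 2.3 Differential Privacy

Datasets $D,D'\in\mathcal M^n$ are neighbors, written $D\simeq D'$, if they differ in one record.

**Definition 1** (Dong et al., 2022). A mechanism $\mathbb M$ satisfies $\mu$-Gaussian differential privacy ($\mu$-GDP) if, for all $D\simeq D'$ and all Borel sets $S$,
$$\Pr\{\mathbb M(D')\in S\}\le\Phi\big(\Phi^{-1}(\Pr\{\mathbb M(D)\in S\})+\mu\big),$$
where $\Phi$ is the standard normal distribution function.

**Definition 2.** A *deterministic estimator* is a Borel map $T:\mathcal M^n\to\mathcal M$. Its *sensitivity* is $\sup_{D\simeq D'}\rho(T(D),T(D'))$. It is *symmetric* if it is invariant under permutations of the records. A *randomized estimator* is a measurable family $T_U$ of deterministic estimators, where the seed $U$ is independent of the data. Its sensitivity is the supremum of the sensitivities over all seeds.

The RG distribution $\mathcal N^{\rm RG}(x,\sigma)$ has density $Z(x,\sigma)^{-1}\exp\{-\rho^2(x,y)/(2\sigma^2)\}$ with respect to volume.

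## 3 Theoretical Results

### 3.1 Sensitivity without a Public Center

Call a deterministic estimator an *extension* if it equals $\hat\eta_n$ on every $r$-concentrated dataset. Below, $\Delta_0>0$ is a constant determined by the choices in Section 2.1.

**Theorem 1 (Least Sensitivity of an Extension).**

(a) For every $n$, every extension has sensitivity greater than $\Delta_0$.

(b) Let $\mathcal M=S^d$ and $\alpha_d=\arcsin(1/\sqrt{d+1})$. For every $n$, every extension has sensitivity at least $2\alpha_d$. If $r<\alpha_d$, equality is attained for all sufficiently large $n$.

We next allow the estimator to fail occasionally. Define
$$\beta(T)=\sup_{P\in\mathcal P_r}\Pr\{\rho(T(D),\eta(P))>\tau\}.$$
Let $\beta_{\rm sym}$, $\beta_{\rm det}$ and $\beta_{\rm rand}$ be its infima over symmetric, deterministic and randomized estimators of sensitivity at most $\Delta$. The following assumption is used only where stated.

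**Assumption 2.** Either $\mathcal M$ is not simply connected, or its second Betti number is positive.

**Theorem 2 (Sensitivity and Failure Probability).** Let $n\ge1$ and $0<\Delta\le\Delta_0$.

(a) $\beta_{\rm sym}\asymp\min\{1,(\sqrt n\Delta)^{-k}\}$ and $\beta_{\rm rand}\asymp\min\{1,(n\Delta)^{-k}\}$.

(b) $\beta_{\rm det}\ge c\,(L^2\log L)^{-k}$, where $L=\max\{2,\sqrt n\Delta\}$.

(c) Under Assumption 2, $\beta_{\rm det}\asymp\min\{1,(\sqrt n\Delta)^{-k}\}$.

**Corollary 1 (Threshold for Uniform Consistency).** Let $\Delta_n>0$. Deterministic estimators of sensitivity at most $\Delta_n$ that are consistent uniformly over $\mathcal P_r$ exist if and only if $\sqrt n\Delta_n\to\infty$. For randomized estimators the condition is $n\Delta_n\to\infty$.

### 3.2 Risk and Asymptotic Normality

Fix a calibration constant $a>0$. Given an estimator $T$ of sensitivity at most $\Delta$, its *intrinsic release* is
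$$\hat\eta_n^{\rm dp}\sim\mathcal N^{\rm RG}(T(D),\,a\Delta/\mu).$$
Jiang, Chang and Hu use $a=1$ on homogeneous manifolds of positive curvature. For comparison, the *ambient release* applies the usual Lipschitz extension method:
$$\hat\eta_n^{\rm amb}=\Pi\Big(\bar\eta(P_D)+\frac{2\operatorname{Lip}(\bar\eta)}{n\mu}\,\xi\Big),\qquad \xi\sim\mathcal N(0,I_N).$$

**Proposition 1 (Privacy Guarantee).** There is a constant $a_{\mathcal M}$ such that every intrinsic release with $a\ge a_{\mathcal M}$ is $\mu$-GDP. The ambient release is $\mu$-GDP, and
$$\sup_{P\in\mathcal P_r}\mathbb E\rho^2(\hat\eta_n^{\rm amb},\eta(P))\le C\{n^{-1}+(n\mu)^{-2}\}.$$

Let $\mathcal R_{\rm sym}$, $\mathcal R_{\rm det}$ and $\mathcal R_{\rm rand}$ be the infima of $\sup_{P\in\mathcal P_r}\mathbb E\rho^2(\hat\eta_n^{\rm dp},\eta(P))$ over all pairs $(T,\Delta)$ with $T$ in the respective class.

**Theorem 3 (Optimal Risk of Intrinsic Releases).** Fix $a,\mu_0>0$, on which the constants may depend. For $n\ge1$ and $0<\mu\le\mu_0$,
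$$\mathcal R_{\rm sym}\asymp\min\{1,(n\mu^2)^{-k/(k+2)}\},\qquad
\mathcal R_{\rm rand}\asymp\min\{1,\ n^{-1}+(n\mu)^{-2k/(k+2)}\}.$$
Under Assumption 2, $\mathcal R_{\rm det}\asymp\mathcal R_{\rm sym}$. On every $\mathcal M$, if $n\mu^2\ge2$, then
$$\mathcal R_{\rm det}\ge c\,\{n\mu^2\log(n\mu^2)\}^{-k/(k+1)}.$$

Thus, for fixed $\mu$, deterministic estimators never give the parametric risk. Randomized estimators give it exactly when $\mathcal M$ is simply connected. A CLT tolerates rare gross errors, so randomization recovers it on every $\mathcal M$.

**Corollary 2 (Asymptotic Inference).** Fix $\mu>0$.

(a) For any sequence of intrinsic releases of deterministic estimators, there are $P_n\in\mathcal P_r$ under which $\sqrt n\,\rho(\hat\eta_n^{\rm dp},\eta(P_n))$ is not bounded in probability.

(b) There are randomized estimators whose intrinsic releases satisfy $\sqrt n\,\rho(\hat\eta_n^{\rm dp},\hat\eta_n)\to0$ in probability, uniformly over $\mathcal P_r$. The same holds for $\hat\eta_n^{\rm amb}$. Both therefore inherit the CLT for $\hat\eta_n$ of Bhattacharya and Patrangenaru (2005).

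## 4 Implementation

One construction gives the upper bounds in Theorems 2 and 3. The records vote for a cell of a fixed partition. A near-tie among at most $k$ cells can be resolved continuously, because $\mathcal M$ is $(k-1)$-connected. On concentrated data, only a near-tie among $k+1$ cells causes an error.

This use of connectivity is in the spirit of Hardt and Lin (1987) and Hajłasz (1994). Random shifts of decision thresholds are familiar from replicable algorithms (Impagliazzo et al., 2022).

Choose a set $V\subset\mathcal M$ of $J\ge k+1$ points and a Borel partition $(W_v)_{v\in V}$ of $\mathcal M$ with $W_v\subset B(v,r'-r)$. Fix $o\in\mathcal M$. Let $\mathcal S$ be the set of probability measures $w$ on $V$ that have at most $k$ atoms and satisfy $\operatorname{dist}(\bar\eta(w),\mathcal M)\le\tau$. Appendix A.3 provides a Lipschitz map
$$H:\mathcal S\times[0,1]\to\mathcal M,\qquad H(w,0)=\Pi(\bar\eta(w)),\quad H(w,1)=o.$$

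**Algorithm 1: Low-Sensitivity Fréchet Mean Estimation**

*Input:* data $D$, width $0<h\le1/(8J)$, shifts $u\in[0,1/(4J)]^V$.

1. Put $q_v=P_D(W_v)+u_v$. Order these values as $q_{(1)}\ge q_{(2)}\ge\cdots$, and put $G=q_{(1)}-q_{(k+1)}$.
2. Let $w$ be the probability measure on $V$ with $w_v\propto(q_v-q_{(1)}+h)_+$.
3. Put $z_s=\bar\eta((1-s)P_D+sw)$ and $e=\max_{0\le s\le1}\operatorname{dist}(z_s,\mathcal M)$.
4. Put $\chi=\min\{1,\max\{e/\tau,\ 2-G/h\}\}$. If $\chi=1$, return $o$.
5. Otherwise return $\Gamma_D(2\chi)$, where $\Gamma_D(s)=\Pi(z_s)$ on $[0,1]$ and $\Gamma_D(s)=H(w,s-1)$ on $[1,2]$.

**Theorem 4 (Guarantee for Algorithm 1).** For every $u$, the output $T_u$ is a symmetric estimator of sensitivity at most $C/(nh)$. Moreover:

(a) $\sup_{P\in\mathcal P_r}\Pr\{T_0(D)\ne\hat\eta_n\}\le C(\sqrt n\,h+n^{-1/2})^k$.

(b) If $U$ is uniform on $[0,1/(4J)]^V$, then $\Pr\{T_U(D)\ne\hat\eta_n\}\le Ch^k$ for every fixed $r$-concentrated $D$.

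The algorithm establishes the rates. We make no claim about the cost of computing $\bar\eta$ or $H$.

**Remark 1.** Uniformity in $P$ is essential in Corollary 2(a). Take $h=n^{-1/3}$ and shifts $n^{-1/4},2n^{-1/4},\dots,Jn^{-1/4}$. For each fixed $P$, the $q_v$ are pairwise at least $n^{-1/4}/2$ apart with probability tending to one, and the output then equals $\hat\eta_n$ for large $n$. Its sensitivity is $O(n^{-2/3})$. This deterministic estimator therefore yields a pointwise CLT, although by Corollary 1 it is not even uniformly consistent.

## 5 Applications

### 5.1 Common Sample Spaces

For fixed $\mu$, Theorem 3 gives the following orders of mean squared error.

| Manifold | $k$ | $\mathcal R_{\rm sym}$ | $\mathcal R_{\rm rand}$ |
|---|---|---|---|
| Circle, tori, $SO(m)$, real Grassmannians | $1$ | $n^{-1/3}$ | $n^{-2/3}$ |
| $S^2$, planar shape spaces $\mathbb{CP}^m$ | $2$ | $n^{-1/2}$ | $n^{-1}$ |
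| $S^d$, $d\ge3$ | $d$ | $n^{-d/(d+2)}$ | $n^{-1}$ |

In the first two rows, $\mathcal R_{\rm det}\asymp\mathcal R_{\rm sym}$. The ambient release achieves $n^{-1}$ in every row.

### 5.2 Self-Centered Truncation

The sociology example of Jiang, Chang and Hu (2026, Section 6.2) has $n=48$ records on $S^2$, truncated to radius $\pi/8$ around their sample mean. For a public ball, their sensitivity formula gives $2(1-\pi/8)/48\approx0.025$.

Suppose instead that records may lie anywhere on $S^2$ and that the centering is counted as part of the statistic. Truncation leaves every $\pi/16$-concentrated dataset unchanged, so the truncated mean is an extension for that radius. By Theorem 1, its sensitivity is at least $\arccos(1/3)\approx1.23$, however the outlying records are treated. This does not conflict with their theorems, in which the ball is fixed. It shows that the sensitivity bound used in the example requires the ball to be regarded as public.

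## 6 Concluding remarks

On a closed manifold, the public center in a sensitivity calculation cannot be removed by modifying the estimator. The lower bounds concern one perturbation of a manifold-valued statistic at a data-independent scale. They do not apply to the ambient release, to smooth sensitivity (Nissim et al., 2007), or to procedures that first locate the data privately, as Karwa and Vadhan (2018) do on the line.

One case remains open. When Assumption 2 fails, as on $S^3$, our bounds do not determine whether deterministic estimators that use the order of the records can improve on the symmetric rate.

## Appendix A. Proofs

### A.1 Auxiliary Lemmas and Proposition 1

The first lemma uses the standard strong convexity argument (Karcher, 1977; Reimherr et al., 2021).

**Lemma 1.** The map $\eta$ on $\mathcal P_{r'}$ has a bounded extension $\bar\eta$ to all probability measures, with values in $\mathbb R^N$, that is Lipschitz for $\|\cdot\|$ and Borel for the weak topology. Uniformly over $\mathcal P_r$,
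$$\mathbb E\rho^2(\hat\eta_n,\eta(P))\le C/n,\qquad \Pr\{\rho(\hat\eta_n,\eta(P))>\tau\}\le Ce^{-cn}.$$

*Proof.* For $x$ in a ball of radius $r'$, Hessian comparison shows that $\rho^2(\cdot,x)/2$ is $\lambda$-strongly convex on that ball, with $\lambda=2r'\sqrt\kappa\cot(2r'\sqrt\kappa)>0$. For $P,Q$ supported in the ball, this gives
$$\lambda\,\rho(\eta(P),\eta(Q))\le\Big|\int\log_{\eta(P)}x\,(Q-P)(dx)\Big|\le2r'\|P-Q\|.$$
With $Q=P_D$, the middle term is the norm of an average of bounded centered i.i.d. vectors. The two sampling bounds follow.

Now let $P,Q\in\mathcal P_{r'}$ be arbitrary. If $\|P-Q\|<2$, the normalized measure $P\wedge Q$ is supported in both balls and lies within $\|P-Q\|$ of each of $P,Q$, so we apply the display twice. If $\|P-Q\|=2$, we use the diameter of $\mathcal M$. Hence $\eta$ is $C_1$-Lipschitz on $\mathcal P_{r'}$ for some $C_1$.

Following McShane (1934), extend each coordinate by
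$$\bar\eta_j(P)=\inf_{Q\in\mathcal P_{r'}}\{\eta_j(Q)+C_1\|P-Q\|\}.$$
The set $\mathcal P_{r'}$ is weakly compact, $\eta$ is weakly continuous on it by uniqueness, and $\|P-Q\|$ is jointly lower semicontinuous. Thus $\bar\eta_j$ is lower semicontinuous, hence Borel. ∎

**Lemma 2.** Let $Y\sim\mathcal N^{\rm RG}(x,\sigma)$ and $\bar\sigma=\min\{\sigma,1\}$. For all $x,z\in\mathcal M$ and $s>0$,
$$\mathbb E\,e^{\rho^2(Y,x)/(4\sigma^2)}\le C,\qquad \Pr\{\rho(Y,z)\le s\}\le C(s/\bar\sigma)^d.$$

*Proof.* Balls of radius $s$ have volume $\asymp\min\{s,1\}^d$, so $Z(x,\sigma)\asymp\bar\sigma^d$. The expectation equals $Z(x,\sqrt2\sigma)/Z(x,\sigma)$, and the density is at most $C\bar\sigma^{-d}$. ∎

*Proof of Proposition 1.* Let $x_t$ be a unit-speed geodesic, let $Y\sim\mathcal N^{\rm RG}(x_t,\sigma)$, and put $p(t)=\Pr\{Y\in S\}$. We may assume that $S$ and its complement have positive volume. The function $p$ is Lipschitz, and for almost every $t$,
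$$p'=\operatorname{Cov}(1_S(Y),\zeta),\qquad \zeta=-\partial_t\rho^2(x_t,Y)/(2\sigma^2).$$
Here $|\zeta|\le R/\sigma$, where $R=\rho(x_t,Y)/\sigma$. Lemma 2 and Jensen's inequality give $\mathbb E[R\mid Y\in S]\le2\sqrt{\log(C/p)}$. For $p\le1/2$, therefore,
$$|p'|\le C\sigma^{-1}p\sqrt{\log(1/p)}\le a_{\mathcal M}\sigma^{-1}\Phi'(\Phi^{-1}(p)).$$
For $p>1/2$, use the complement of $S$. Thus $\Phi^{-1}(p(t))$ is $(a_{\mathcal M}/\sigma)$-Lipschitz, which proves privacy for each seed. Averaging over seeds preserves Definition 1, since $p\mapsto\Phi(\Phi^{-1}(p)+\mu)$ is concave.

The ambient release post-processes a Euclidean Gaussian mechanism, so it is $\mu$-GDP. On $r$-concentrated data, the nearest-point property gives $\rho(\hat\eta_n^{\rm amb},\hat\eta_n)\le C|\xi|/(n\mu)$. Lemma 1 completes the proof. ∎

### A.2 Interpolation and Proof of Theorem 1

Let $A\subset\mathcal M$ be finite. The product probability measures $Q=Q_1\otimes\dots\otimes Q_n$ on $A^n$ are parametrized by a product of simplices. This is a convex polytope whose vertices are datasets and whose edges join neighbors. The smallest face containing $Q$ has dimension $\sum_l(|\operatorname{supp}Q_l|-1)$.

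Let $\Omega$ be the union of the faces of dimension at most $k+1$. As the $(k+1)$-skeleton of a contractible complex, $\Omega$ is $k$-connected.

For a deterministic estimator $T$ of sensitivity at most $\Delta$, put $F(Q)=\int T\,dQ\in\mathbb R^N$. On each face of $\Omega$, $F$ is a polynomial with derivative bounded by $C\Delta$, and it stays within $(k+1)\Delta$ of its value at any vertex. Choose $\Delta_0$ so small that, for $\Delta\le\Delta_0$, the map
$$f=\Pi\circ F:\Omega\to\mathcal M$$
is smooth on each face, has derivative bounded by $C\Delta$, and sends every segment in a face to a curve of length at most $\tau$. This choice does not depend on $n$, $A$ or $T$.

Fix a continuous map $g:S^k\to\mathcal M$ that is not null-homotopic. Consider a triangulation of $S^k$ with totally ordered vertices, and attach a dataset $D^v=(x^v_1,\dots,x^v_n)$ to each vertex $v$. Let $A$ contain all these records.

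Take a simplex with vertices $v_0<\dots<v_k$ and integers $0=i_0\le i_1\le\dots\le i_k\le i_{k+1}=n$. The *splice* with cut vector $\mathbf i=(i_1,\dots,i_k)$ takes its $l$th record from $D^{v_j}$ when $i_j<l\le i_{j+1}$. Two splices of one simplex use different sources in at most $|\mathbf i-\mathbf i'|_1$ positions.

For $\theta\in S^k$ with barycentric coordinates $\lambda_v(\theta)$, divide $(0,n]$ into consecutive half-open intervals $I_v$ of lengths $n\lambda_v(\theta)$, in the order of the vertices. Put
$$Q_l(\theta)=\sum_v|I_v\cap(l-1,l]|\,\delta_{x_l^v}.$$
There are at most $k$ interior division points, so this defines a continuous map $Q:S^k\to\Omega$. It is null-homotopic because $\Omega$ is $k$-connected. The support of $Q(\theta)$ contains the splice $D(\theta)$ that takes record $l$ from $D^v$ when $l\in I_v$.

**Lemma 3.** Suppose $\Delta\le\Delta_0$ and $g$ maps each simplex to a set of diameter at most $\tau$. Then some splice $D$ of some simplex satisfies $\rho(T(D),g(v_0))>6\tau$.

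*Proof.* Otherwise $\rho(T(D(\theta)),g(\theta))\le7\tau$ for every $\theta$, and so $\rho(f(Q(\theta)),g(\theta))\le8\tau<\operatorname{inj}$. Minimizing geodesics then give a homotopy from $g$ to the null-homotopic map $f\circ Q$. ∎

Fix a triangulation $\mathcal T_0$, independent of $n$, for which $g$ maps each simplex to a set of diameter at most $\min\{r,\tau\}$. Attach the constant datasets $D^v=(g(v),\dots,g(v))$, and put $P_\theta=\sum_v\lambda_v(\theta)\delta_{g(v)}$. Then $P_\theta\in\mathcal P_r$ and $\rho(\eta(P_\theta),g(\theta))\le\tau$. Hence, for every estimator and every $\theta$,
$$\Pr\nolimits_{P_\theta}\{\rho(T(D),g(\theta))>2\tau\}\le\beta(T).\tag{1}$$

*Proof of Theorem 1(a).* If the sensitivity is at most $\Delta_0$, apply Lemma 3 to $\mathcal T_0$. The resulting splice is $r$-concentrated and its mean lies within $\tau$ of $g(v_0)$. So $T$ is not an extension. ∎

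*Proof of Theorem 1(b), lower bound.* Use $S^d\subset\mathbb R^{d+1}$, $k=d$, $g=\mathrm{id}$ and $\mathcal T_0$. Suppose an extension has sensitivity $\Delta<2\alpha_d$. Its values at neighbors are then at Euclidean distance at most $\ell=2\sin(\Delta/2)<2/\sqrt{d+1}$.

Let $Q\in\Omega$ and $s_l=|\operatorname{supp}Q_l|$. Two independent draws from $Q_l$ differ with probability at most $1-1/s_l\le(s_l-1)/2$. The Efron–Stein inequality, summed over coordinates, gives
$$1-|F(Q)|^2=\int|T-F(Q)|^2\,dQ\le\frac{\ell^2}4\sum_l(s_l-1)\le\frac{(d+1)\ell^2}4<1.$$
Thus $F\circ Q$ is null-homotopic in $\mathbb R^{d+1}\setminus\{0\}$.

Every dataset in the support of $Q(\theta)$ lies in $B(\theta,r)$, and so does its mean. Hence $\langle F(Q(\theta)),\theta\rangle\ge\cos r>0$. Linear interpolation now makes $F\circ Q$ homotopic in $\mathbb R^{d+1}\setminus\{0\}$ to the inclusion of $S^d$, a contradiction. ∎

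*Proof of Theorem 1(b), attainment.* Let $b$ be the largest odd integer not exceeding $n/(d+1)$, and choose disjoint index sets $B_0,\dots,B_d$ of size $b$. With $\operatorname{sgn}0=1$, define $y\in\mathbb R^{d+1}$ by
$$y_j=b^{-1}\sum_{l\in B_j}\operatorname{sgn}(X_{l,j}).$$
Put $z=\bar\eta(P_D)$ and $\epsilon=\sin(\alpha_d-r)$. Let $e$ be the distance from $0$ to the segment $[z,y]$, and let $\chi$ be $2-2e/\epsilon$ clipped to $[0,1]$. Define
$$T(D)=w/|w|,\qquad w=(1-\chi)z+\chi y.$$
If $\chi<1$, then $|w|\ge e>\epsilon/2$. If $\chi=1$, then $w=y\ne0$ because $b$ is odd. So $T$ is well defined.

Suppose $D\subset B(m_0,r)$. Some coordinate satisfies $|m_{0,j}|\ge\sin\alpha_d$. Throughout the ball, the $j$th coordinate has constant sign and absolute value at least $\epsilon$. The same is then true on $[z,y]$, so $\chi=0$ and $T(D)=\hat\eta_n$.

Between neighbors, $z,y,e,\chi$ and $w$ change by $O(1/n)$. If either dataset has $\chi<1$, then $T$ changes by $O(1/n)$. Otherwise the two vectors $by$ have odd integer entries and differ by $2$ in at most one coordinate. Their other $d$ coordinates have norm $R\ge\sqrt d$, so the angle between them is at most
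$$\sup_t\{\arctan((t+2)/R)-\arctan(t/R)\}=2\arctan(1/R)\le2\alpha_d.$$
For large $n$ the sensitivity is therefore at most $2\alpha_d$. ∎

### A.3 Proof of Theorem 4

*Existence of $H$.* The measures on $V$ with at most $k$ atoms form a complex of dimension $k-1$. Subdivide it so that $\bar\eta$ varies by at most $\tau$ on each simplex, and let $\mathcal S'$ be the union of the closed simplices meeting $\mathcal S$.

The map $f_0=\Pi\circ\bar\eta$ is Lipschitz on $\mathcal S'$. Since $\mathcal M$ is $(k-1)$-connected, there is a continuous homotopy from $f_0$ to the constant $o$. Approximate it uniformly within $\tau$ by an $\mathbb R^N$-valued polynomial $H_1$, and put
$$H(w,s)=\Pi\big(H_1(w,s)+(1-s)\{f_0(w)-H_1(w,0)\}+s\{o-H_1(w,1)\}\big).$$
The argument of $\Pi$ is within $2\tau$ of $\mathcal M$. Thus $H$ is Lipschitz and has the required endpoints.

*Sensitivity.* If $\chi<1$, then $G>h$ and $e<\tau$, so $w\in\mathcal S$ and $\Gamma_D$ is well defined. The output is Borel and symmetric.

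The unnormalized weights in step 2 sum to at least $h$. Replacing one record therefore changes $w,z_s,e$ and $\chi$ by at most $C/(nh)$. The same holds for $\Gamma_D(s)$ if both datasets have $\chi<1$. Since $\Gamma_D$ is $C$-Lipschitz in $s$, the sensitivity bound follows in this case. If $\chi(D)<1=\chi(D')$, then $\Gamma_D(2)=o$ gives
$$\rho(T_u(D),T_u(D'))\le C\{1-\chi(D)\}\le C/(nh).$$
If both values of $\chi$ equal one, the outputs agree.

*Agreement with the sample mean.* Since $q_{(1)}\ge1/J$,
$$q_v\ge q_{(1)}-2h\quad\Longrightarrow\quad P_D(W_v)\ge1/(2J).\tag{2}$$
If $D\subset B(m_0,r)$, every atom of $w$ therefore lies in $B(m_0,r')$. Hence $z_s\in\mathcal M$ for all $s$, and $e=0$. It follows that $T_u(D)=\hat\eta_n$ unless $G<2h$.

For (b), the event $G<2h$ requires some $k+1$ of the $q_v$ to lie within $2h$ of one another. Conditioning on one of them bounds the probability for a given tuple by $(16Jh)^k$. Now sum over tuples.

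For (a), by (2) the event $G<2h$ requires $k+1$ cells whose counts satisfy $\nu_j\ge n/(2J)$ and $|\nu_j-\nu_0|\le2nh$. Fix the cells and condition on their total count $s$. There are at most $(4nh+1)^k$ such vectors $\nu$. The multinomial probability of $\nu$ is largest when the cell probabilities are $\nu/s$, and Stirling's formula bounds it by
$$C\sqrt s\prod_{j=0}^k\nu_j^{-1/2}\le Cn^{-k/2}.$$
Summing over $\nu$ and over the choice of cells proves (a). ∎

Taking $h=C/(n\Delta)$ gives, for every $\Delta>0$, estimators of sensitivity at most $\Delta$ with
$$\sup_{P\in\mathcal P_r}\Pr\{T\ne\hat\eta_n\}\le
\begin{cases}C\{(1+\Delta^{-1})/\sqrt n\}^k&\text{(symmetric)},\\ C(n\Delta)^{-k}&\text{(randomized)}.\end{cases}\tag{3}$$
If this $h$ exceeds $1/(8J)$, a constant estimator satisfies (3) after enlarging $C$. Together with Lemma 1, (3) proves all upper bounds in Theorem 2.

### A.4 Lower Bounds in Theorem 2(a)

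Put $t=\tau/\Delta$ and use $\mathcal T_0$. A splice is determined by its simplex and by the numbers of records taken from its $k+1$ vertices. Let $\nu^*$ be the count vector of the splice supplied by Lemma 3. Every dataset $D$ within $t$ replacements of that splice satisfies
$$\rho(T(D),g(\theta))>4\tau\quad\text{for all $\theta$ in its simplex.}\tag{4}$$

*Symmetric estimators.* Let $\theta$ have barycentric coordinates $\nu^*/n$, and relabel so that $\nu^*_0\ge n/(k+1)$. Put $s=k^{-1}\min\{t,\sqrt{n/(k+1)}\}$. By symmetry, (4) holds whenever the sample counts satisfy $|\nu_j-\nu_j^*|\le s$ for $1\le j\le k$.

The counts are distributed as independent Poisson variables $N_j$, with means $\nu_j^*$, conditioned on $\sum_jN_j=n$. This conditioning event has probability at most $n^{-1/2}$. By Stirling's formula, a Poisson variable with integer mean $m\ge0$ has mass at least $c/\sqrt{m+1}$ at every integer within $\sqrt m$ of $m$.

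For the count vectors in question, $|\nu_0-\nu_0^*|\le\sqrt{\nu_0^*}$, so $\Pr\{N_0=\nu_0\}\ge c/\sqrt n$. Hence (1) gives
$$\beta(T)\ge c\prod_{j=1}^k\Pr\{|N_j-\nu_j^*|\le s\}\ge c\min\{1,s/\sqrt n\}^k\ge c\min\{1,(\sqrt n\Delta)^{-k}\}.$$

*Randomized estimators.* Choose a $k$-simplex of $\mathcal T_0$ uniformly, and then $\theta$ uniformly in it. By the Dirichlet integral, the sample count vector is uniform over its $\binom{n+k}k\le(n+1)^k$ possible values. The sample is distributed as the corresponding splice, reordered by an independent uniform permutation.

Condition on this permutation and on the seed, and apply Lemma 3 to the resulting deterministic estimator. Put $s=\min\{t/k^2,\ n/(k(k+1))\}$. Transfer between $0$ and $\lfloor s\rfloor$ records from the largest entry of $\nu^*$ to each other entry. This produces at least $s^k$ count vectors, and their cut vectors are within $\ell^1$ distance $k^2s\le t$ of the original one. All of them satisfy (4). Averaging (1) gives
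$$\beta(T)\ge c\,s^k/(n+1)^k\ge c\min\{1,(n\Delta)^{-k}\}.\qquad∎$$

### A.5 Proof of Theorem 2(b)

We use the following form of the Lovász local lemma (Alon and Spencer, 2016, Corollary 5.1.2). Suppose each event in a finite family is mutually independent of all but at most $K$ of the others. If each has probability at most $p=1/(\mathrm e(K+1))$, then with positive probability none occurs.

The sphere $S^k$ has arbitrarily fine triangulations in which each $k$-simplex meets at most $K=K(k)$ others. For example, take the standard triangulation of a fine grid on the boundary of a cube. Keep the continuous family $P_\theta$ from A.2. Choose such a triangulation so fine that Lemma 3 applies and $(k+1)n\|P_v-P_{v'}\|\le p/3$ for adjacent vertices.

Attach independent random datasets $D^v\sim P_v^n$. For a simplex $\Sigma$ with first vertex $v_0$, let $E_\Sigma$ be the event that one of its splices satisfies $\rho(T(D),g(v_0))>6\tau$. This event depends only on the datasets at the vertices of $\Sigma$. By Lemma 3, some $E_\Sigma$ always occurs. The local lemma therefore yields a simplex with $\Pr(E_\Sigma)>p$.

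Replace the laws of its $k+1$ datasets by $P_{v_0}^n$, keeping them independent. The probability of $E_\Sigma$ remains at least $2p/3$, and every splice $D[\mathbf i]$ now has law $P_{v_0}^n$.

Given the records that two splices take from a common source, the difference $T(D[\mathbf i])-T(D[\mathbf i'])$ has mean zero. It depends on at most $2|\mathbf i-\mathbf i'|_1$ further independent records, each with effect at most $\Delta$. By McDiarmid's inequality, each coordinate of the process $\mathbf i\mapsto T(D[\mathbf i])$ has sub-Gaussian increments for the metric $\Delta|\mathbf i-\mathbf i'|_1^{1/2}$.

For an integer $B\ge1$, divide the cut vectors into at most $B^k$ boxes of side $n/B$. In the metric just defined, a box has diameter at most $R=L\sqrt{k/B}$. It is covered by $(C/\epsilon^2)^k$ balls of radius $\epsilon R$ for $0<\epsilon\le1$. Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6) then shows that the oscillation of $T$ on the box exceeds $CR(1+x)$ with probability at most $Ce^{-x^2}$. In particular, it exceeds $\tau$ with probability at most $Ce^{-cB/L^2}$.

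Fix one representative in each box. If $E_\Sigma$ occurs, then either some box has oscillation above $\tau$, or some representative satisfies $\rho(T,g(v_0))>5\tau$. By (1),
$$2p/3\le B^k\{\beta(T)+Ce^{-cB/L^2}\}.$$
Take $B=\lceil C_2L^2\log L\rceil$. Since $L\ge2$, a large enough $C_2$ makes $CB^ke^{-cB/L^2}\le p/3$. Thus $\beta(T)\ge p/(3B^k)$. ∎

### A.6 Lower Bound in Theorem 2(c)

Let $P$ be a probability measure on a finite set $A$, and let $X\sim P^n$. Write $x^{i\leftarrow u}$ for $x\in A^n$ with its $i$th record replaced by $u$.

A *one-form* is an antisymmetric function $b(x,y)$ on pairs of equal or neighboring datasets. Put
$$|b|(x)=\Big(\sum_i\int|b(x,x^{i\leftarrow u})|^2P(du)\Big)^{1/2},\qquad d\varphi(x,y)=\varphi(y)-\varphi(x).$$
The two-dimensional faces of the product of simplices are triangles, in which one record varies, and squares, in which two records vary.

Part (a) below is a known type of inequality (Talagrand, 1993). The proof of both parts adapts the semigroup representation of Ivanisvili et al. (2020).

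**Lemma 4.**

(a) For $s:A^n\to\mathbb C$, we have $\mathbb E|s(X)-\mathbb Es(X)|\le\pi\,\mathbb E|ds|(X)$.

(b) Let $b$ be a real one-form. Suppose its sum around every triangle or square with vertex $x$ has absolute value at most $\omega(x)$. Then there is $\varphi:A^n\to\mathbb R$, depending continuously on $(P,b)$, such that
$$\mathbb E|b-d\varphi|(X)\le(\pi+1)\,n\,\mathbb E\omega(X).$$

*Proof.* Given $x$, take an independent sample $X'\sim P^n$ and independent Bernoulli variables $K_j$ with mean $t\in(0,1)$. Let $Y_j=x_j$ if $K_j=1$, and $Y_j=X_j'$ otherwise. Put $\zeta_j=(K_j-t)/(t(1-t))$. For any bounded random variable $Z$,
$$\mathbb E[\zeta_jZ]=\mathbb E[Z\mid K_j=1]-\mathbb E[Z\mid K_j=0].$$
When $x=X$, the dataset $Y$ has law $P^n$ and is independent of $(K_j)$. Conditioning on $Y$ therefore gives, for Hilbert-space-valued functions $R_j$,
$$\int_0^1\mathbb E\Big\|\sum_j\zeta_jR_j(Y)\Big\|\,dt\le\pi\,\mathbb E\Big(\sum_j\|R_j(X)\|^2\Big)^{1/2},\tag{5}$$
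since $\int_0^1\{t(1-t)\}^{-1/2}dt=\pi$.

(a) Put $R_j(x)=s(x)-\int s(x^{j\leftarrow u})P(du)$. Differentiating $\mathbb Es(Y)$ in $t$ yields
$$s(x)-\mathbb Es(X)=\int_0^1\mathbb E\sum_j\zeta_jR_j(Y)\,dt.$$
Now apply (5) and $\sum_j|R_j|^2\le|ds|^2$.

(b) Give the records independent uniform labels in $(0,1)$. Walk from $x$ to $X'$ by replacing records in decreasing order of label. Let $-\varphi(x)$ be the expected sum of $b$ along this walk. This is linear in $b$ and polynomial in $P$.

Run the walks from $x$ and $y=x^{i\leftarrow u}$ with the same labels and the same $X'$. Before record $i$ is replaced, each pair of steps bounds a square. When record $i$ is replaced, the walks merge and bound a triangle. The sums of $b$ around these faces telescope, so their expected total is $(b-d\varphi)(x,y)$. Degenerate faces contribute zero.

For $j\ne i$, let $R_{ij}(z,u)$ be the average over $w\sim P$ of the sum of $b$ around
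$$z\to z^{i\leftarrow u}\to z^{i\leftarrow u,\,j\leftarrow w}\to z^{j\leftarrow w}\to z,$$
and put $R_{ii}=0$. Then $|R_{ij}(z,u)|\le\omega(z)$. Exchanging $z_j$ and $w$ reverses the square, so $R_{ij}(z,u)$ has mean zero when $z_j\sim P$. Consequently $\mathbb E[K_iR_{ij}(Y,u)\mid K_j=0]=0$.

Conditioning on the label of record $j$ shows that the expected contribution of the squares is
$$\int_0^1\sum_j\mathbb E[K_iR_{ij}(Y,u)\mid K_j=1]\,dt=\int_0^1\mathbb E\Big[K_i\sum_j\zeta_jR_{ij}(Y,u)\Big]dt.$$
View this as a vector indexed by $(i,u)$ in $\ell^2\otimes L^2(P)$. Move the norm inside the integral and the expectation, and use $0\le K_i\le1$. By (5), the expected norm at $x=X$ is at most $\pi n\,\mathbb E\omega(X)$.

For each $i$ and $u$, the triangle contributes at most the value of $\omega$ at the state of the first walk just before record $i$ is replaced. That state has law $P^n$ when $x=X$. Bounding the $\ell^2$ norm over $i$ by the $\ell^1$ norm, the triangles contribute at most $n\,\mathbb E\omega(X)$. ∎

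Now let $T$ be deterministic with sensitivity at most $\Delta\le\Delta_0$. Write $\beta=\beta(T)$ and assume $\beta<1/2$, since otherwise there is nothing to prove. Take $A=\{g(v):v\text{ a vertex of }\mathcal T_0\}$, and let $f:\Omega\to\mathcal M$ be as in A.2. Fix a Lipschitz function $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,3\tau]$ and to $0$ on $[4\tau,\infty)$. Write $\mathbb E_\theta$ for expectation under $P_\theta^n$.

*Case 1: $\mathcal M$ is not simply connected.* Here $k=1$. Since $\Omega$ is simply connected, $f$ lifts to a map $\tilde f$ into the universal cover, whose distance we denote by $\tilde\rho$.

Parametrize $S^1$ by $\theta\in[0,1]$, starting at a vertex of $\mathcal T_0$. Under $P_0=P_1$ the sample is a fixed constant dataset $D_0$, so $\rho(T(D_0),g(0))\le\tau$. Choose the lift $\tilde g$ of $g$ with $\tilde\rho(\tilde f(D_0),\tilde g(0))\le\tau$, and put
$$s_\theta(D)=\psi\big(\tilde\rho(\tilde f(D),\tilde g(\theta))\big).$$
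The points $\tilde g(0)$ and $\tilde g(1)$ are distinct lifts of one point, so they are at least $2\operatorname{inj}$ apart. Thus the continuous function $\mathbb E_\theta s_\theta$ goes from $1$ to $0$. Choose $\theta$ at which it equals $1/2$.

Outside the event $2\tau<\tilde\rho(\tilde f(D),\tilde g(\theta))<5\tau$, we have $s_\theta(D)\in\{0,1\}$ and $|ds_\theta|(D)=0$. Distances below $\operatorname{inj}$ are preserved by the covering map, so (1) bounds the probability of this event by $\beta$. Everywhere, $|ds_\theta|\le C\sqrt n\Delta$. Lemma 4(a) gives
$$(1-\beta)/2\le C\sqrt n\Delta\,\beta,$$
which is the required bound.

*Case 2: $\mathcal M$ is simply connected with positive second Betti number.* Here $k=2$ and $\pi_2(\mathcal M)\cong H_2(\mathcal M;\mathbb Z)$. We may therefore choose $g:S^2\to\mathcal M$ together with a class in $H^2(\mathcal M;\mathbb Z)$ whose pullback by $g$ is nonzero. Let $\mathcal L$ be a smooth Hermitian line bundle with that Chern class, equipped with a unitary connection. Then $g^*\mathcal L$ has no continuous nowhere-zero section. We show that a small $\beta$ would produce one.

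Let $\psi_0:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,5\tau]$ and to $0$ on $[7\tau,\infty)$. Define
$$\Psi_z(x)=\exp_z\big(\{1-\psi_0(\rho(z,x))\}\log_zx\big)$$
for $\rho(z,x)<8\tau$, and $\Psi_z(x)=x$ otherwise. This map is smooth in $(z,x)$ and collapses $B(z,5\tau)$ to $z$. Put $f_\theta=\Psi_{g(\theta)}\circ f$. By the choice of $\Delta_0$,
$$\rho(T(D),g(\theta))\le4\tau\ \Longrightarrow\ f_\theta\equiv g(\theta)\text{ on every face of $\Omega$ containing }D.\tag{6}$$

Scaling $\psi_0$ to zero gives a homotopy from $(\theta,Q)\mapsto f_\theta(Q)$ to $(\theta,Q)\mapsto f(Q)$. Since $\Omega$ is $2$-connected, $H^2(\Omega;\mathbb Z)=0$. The pullback of $\mathcal L$ to $S^2\times\Omega$ is therefore trivial, and we may choose unit vectors $e_\theta(Q)\in\mathcal L_{f_\theta(Q)}$ continuously in $(\theta,Q)$.

Along the edge from $D$ to $D'$, let $b_\theta(D,D')\in\mathbb R$ be the total angle through which $e_\theta$ turns relative to parallel transport. This one-form is continuous in $\theta$. By Stokes' theorem, its sum around a two-dimensional face equals, up to sign, the integral of the pulled-back real curvature form. Continuity of $e_\theta$ suffices here, because on a face it differs from a smooth unit section by a continuous real phase.

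The derivative of $f_\theta$ on a face is at most $C\Delta$. In view of (6), Lemma 4(b) applies with
$$\omega(D)=C\Delta^2\,1\{\rho(T(D),g(\theta))>2\tau\}.$$
By (1), it gives functions $\varphi_\theta$, continuous in $\theta$, with $\mathbb E_\theta|b_\theta-d\varphi_\theta|\le Cn\Delta^2\beta$.

Define
$$s_\theta(D)=\psi\big(\rho(T(D),g(\theta))\big)\,\exp\{-\mathrm i\varphi_\theta(D)\}\,e_\theta(D)\in\mathcal L_{g(\theta)},$$
interpreted as zero where the cutoff vanishes. By (6), this vector lies in the stated fiber.

If the cutoff is nonzero at either end of an edge, (6) also gives $e_\theta(D')=\exp\{\mathrm ib_\theta(D,D')\}e_\theta(D)$. Consequently, on every edge,
$$|s_\theta(D')-s_\theta(D)|\le|(b_\theta-d\varphi_\theta)(D,D')|+C\Delta\,1\{\rho(T(D),g(\theta))>2\tau\}.$$
Also $\mathbb E_\theta|s_\theta|\ge1-\beta$. Lemma 4(a) now yields
$$|\mathbb E_\theta s_\theta|\ge1-\beta-C\beta(n\Delta^2+\sqrt n\Delta).$$
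The map $\theta\mapsto\mathbb E_\theta s_\theta$ is a continuous section of $g^*\mathcal L$, so it vanishes somewhere. Hence $\beta\ge c\min\{1,(n\Delta^2)^{-1}\}$. ∎

### A.7 Proofs of Theorem 3 and the Corollaries

*Proof of Theorem 3, upper bounds.* Put $\sigma=a\Delta/\mu$. By Lemmas 1 and 2, the risk is at most
$$C\Big(\sigma^2+\sup_P\Pr\{T\ne\hat\eta_n\}+n^{-1}\Big).$$
In the symmetric case with $n\mu^2\ge1$, apply (3) with $\Delta=\mu(n\mu^2)^{-k/(2k+4)}\le\mu_0$. In the randomized case with $n\mu\ge1$, take $\Delta=\mu(n\mu)^{-k/(k+2)}$. These choices give the stated bounds. In the remaining cases, bound the risk by $\operatorname{diam}(\mathcal M)^2$.

*Lower bounds.* By Lemma 2, the risk is at least $c\min\{\sigma^2,1\}$. Choose $0<\sigma_0\le\min\{1,a\Delta_0/\mu_0\}$ so small that RG noise of scale at most $\sigma_0$ exceeds $\tau/2$ with probability at most $1/2$.

If $\sigma>\sigma_0$, the risk is bounded below by a constant. Otherwise $\Delta\le\Delta_0$, and the risk is at least
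$$c\max\{\Delta^2/\mu^2,\ \beta(T)\}.$$
Insert Theorem 2(a) or (c), and distinguish whether $\Delta$ is above or below the value used for the upper bound. This gives the terms involving $k/(k+2)$.

For the term $n^{-1}$, consider the laws $(1-t)\delta_x+t\delta_y$ with $\rho(x,y)=r$. Their means lie at fraction $t$ along the geodesic from $x$ to $y$. Le Cam's two-point bound with $t=1/2$ and $t=1/2+1/(4\sqrt n)$ gives risk at least $c/n$ for any procedure.

For the last assertion, put $m=n\mu^2\ge2$ and $L_*^2=\{m/(\log m)^k\}^{1/(k+1)}$, which is bounded away from zero. If $\sqrt n\Delta\ge L_*$, then $\Delta^2/\mu^2\ge(m\log m)^{-k/(k+1)}$. Otherwise $L^2\log L\le C(m\log m)^{1/(k+1)}$, and Theorem 2(b) gives a lower bound of the same order for $\beta(T)$. ∎

*Proof of Corollary 1.* Sufficiency follows from (3) and Lemma 1. If $\sqrt n\Delta_n$ is bounded along a subsequence, then $\Delta_n\le\Delta_0$ eventually along it, and Theorem 2(b) bounds $\beta$ away from zero. For randomized estimators, argue in the same way with $n\Delta_n$ and Theorem 2(a). ∎

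*Proof of Corollary 2.* (a) Suppose $\sqrt n\Delta_n\to\infty$ along a subsequence. For any fixed $P$ and $s$, Lemma 2 gives $\Pr\{\rho(\hat\eta_n^{\rm dp},\eta(P))\le s/\sqrt n\}\to0$ along it. Otherwise $\sqrt n\Delta_n$ is bounded and the noise scale tends to zero. Theorem 2(b) then supplies $P_n$ under which the error exceeds $\tau/2$ with probability bounded away from zero for large $n$.

(b) Use the randomized estimator in (3) with $\Delta_n=n^{-3/4}$. It differs from $\hat\eta_n$ with probability $O(n^{-k/4})$, and the noise is $O_{\mathbb P}(n^{-3/4})$, uniformly in $P$. For the ambient release, use the bound at the end of A.1. ∎

## References

Afsari, B. (2011). Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.* 139.

Alon, N. and Spencer, J. (2016). *The Probabilistic Method*, 4th ed. Wiley.

Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. *Ann. Statist.* 33.

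Blocki, J., Blum, A., Datta, A. and Sheffet, O. (2013). Differentially private data analysis of social networks via restricted sensitivity. *ITCS*.

Borgs, C., Chayes, J., Smith, A. and Zadik, I. (2018). Private algorithms can always be extended. arXiv:1810.12518.

Chang, X., Jiang, Y., Mostajeran, C. and Hu, Q. (2026). Geometric Rényi differential privacy: Ricci curvature characterized by heat diffusion mechanisms. arXiv:2604.20761.

Chichilnisky, G. and Heal, G. (1983). Necessary and sufficient conditions for a resolution of the social choice paradox. *J. Econom. Theory* 31.

Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. *J. R. Stat. Soc. B* 84.

Eckmann, B. (1954). Räume mit Mittelbildungen. *Comment. Math. Helv.* 28.

Ellis, S. P. (2013). Singularity of data analytic operations. arXiv:1307.7624.

Hajłasz, P. (1994). Approximation of Sobolev mappings. *Nonlinear Anal.* 22.

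Hardt, R. and Lin, F.-H. (1987). Mappings minimizing the $L^p$ norm of the gradient. *Comm. Pure Appl. Math.* 40.

Huckemann, S. F. and Lytchak, A. (2026). Dense uniqueness and dense nonuniqueness of Fréchet means. arXiv:2610.11946.

Hundrieser, S., Eltzner, B. and Huckemann, S. F. (2024). A lower bound for estimating Fréchet means. arXiv:2402.12290.

Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. *STOC*.

Ivanisvili, P., van Handel, R. and Volberg, A. (2020). Rademacher type and Enflo type coincide. *Ann. of Math.* 192.

Jiang, Y., Chang, X. and Hu, Q. (2026). Differentially private inference framework for Riemannian manifold data. arXiv:2605.14762.

Jiang, Y., Chang, X., Liu, Y., Ding, L., Kong, L. and Jiang, B. (2023). Gaussian differential privacy on Riemannian manifolds. arXiv:2311.10101.

Karcher, H. (1977). Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.* 30.

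Karwa, V. and Vadhan, S. (2018). Finite sample differentially private confidence intervals. *ITCS*.

Kasiviswanathan, S. P., Nissim, K., Raskhodnikova, S. and Smith, A. (2013). Analyzing graphs with node differential privacy. *TCC*.

McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40.

Nissim, K., Raskhodnikova, S. and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.

Raskhodnikova, S. and Smith, A. (2015). Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912.

Reimherr, M., Bharath, K. and Soto, C. (2021). Differential privacy over Riemannian manifolds. arXiv:2111.02516.

Talagrand, M. (1993). Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.* 3.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
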